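# EXACT PARAMETER CONDITIONS FOR HALPERN'S ITERATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Reich's question of which parameters ensure convergence of $x_n=\lambda_ny+(1-\lambda_n)T_nx_{n-1}$, where $N$ nonexpansive mappings are used cyclically, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. We first find a necessary and sufficient condition for the iteration to converge, in every Banach space, whenever Browder's curve (or its periodic analogue) does. Lions' condition implies it, while those of Wittmann, Bauschke and O'Hara, Pillay and Xu do not. We then consider reflexive spaces with normal structure and a uniformly Gâteaux differentiable norm, and families satisfying Bauschke's fixed point condition. Here, for parameters comparable with their translates, a much weaker non-resonance condition is necessary and sufficient. An example shows that comparability cannot be omitted in this class of spaces.

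2020 *Mathematics Subject Classification*: 47H09, 47J26, 47A35, 46B20.

*Key words and phrases*: Halpern iteration, Common fixed point, Sunny nonexpansive retraction, Tauberian theorem, Almost periodic orbit.

## 1. Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a closed convex subset $C$ of a Banach space, and put $T_{n+N}=T_n$. Given $x_0,y\in C$ and $\{\lambda_n\}\subset(0,1)$, define

$$x_n=\lambda_ny+(1-\lambda_n)T_nx_{n-1},\qquad n\ge1.\tag{1}$$

In 1967 Halpern [10] introduced this scheme for $N=1$. He observed that convergence to a fixed point for all mappings requires

[C1] $\lambda_n\to0$,  [C2] $\sum_n\lambda_n=\infty$.

**We assume [C1] and [C2] throughout.** In 1977 Lions [13] obtained convergence in Hilbert space by adding $(\lambda_n-\lambda_{n+1})/\lambda_{n+1}^2\to0$. In 1983 Reich [17] asked which conditions on the parameters guarantee convergence in a Banach space. Wittmann [25] (for $N=1$) and Bauschke [1] then used

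[B3] $\sum_n|\lambda_n-\lambda_{n+N}|<\infty$,

and O'Hara, Pillay and Xu [14] used

[N3] $\lambda_n/\lambda_{n+N}\to1$.

The following two results are representative of the Banach space theory.

**Theorem 1.1** (Shioji and Takahashi [19]). *Let the norm be uniformly Gâteaux differentiable, let $N=1$, and assume* [B3]. *If Browder's curve $z_t=ty+(1-t)T_1z_t$ converges to a fixed point $z$ as $t\downarrow0$, then $x_n\to z$.*

**Theorem 1.2** (Ceng, Cubiotti and Yao [5]). *Let the space be reflexive with a weakly sequentially continuous duality mapping. Assume* [N3] *and*

$$\emptyset\ne F:=\bigcap_{i=1}^NFix(T_i)=Fix(T_{r+N}\cdots T_{r+1}),\qquad 0\le r<N.\tag{2}$$

*If $Q$ is a sunny nonexpansive retraction of $C$ onto $F$, then $x_n\to Qy$.*

Suzuki showed that [C1] and [C2] suffice for averaged mappings in suitable smooth spaces [21], but not for all nonexpansive mappings [22].

In this paper we determine exact conditions in two settings.

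In Section 3 we keep the hypothesis on Browder's curve and assume nothing about the space. Theorem 3.1 characterizes the parameters for which (1) then always converges. On each late interval of $\lambda$-mass at most one, they must be close in $\ell^1$ to a sequence with boundedly many $N$-periodic pieces. This holds for $1/(n+1)$ and fails for $1/((n+2)\log(n+2))$. The sufficiency proof adapts the comparison argument in Ziliotto's Tauberian theorems for stochastic games [26, 27]. The new points are the exact condition and its necessity.

In Section 4 we treat reflexive spaces with normal structure and a uniformly Gâteaux differentiable norm. These include all uniformly smooth spaces and all the spaces of Theorem 1.2. Assume (2), and let the parameters be comparable with their translates, as they are if $c/n\le\lambda_n\le c'/n$. Theorem 4.1 shows that (1) always converges exactly when certain exponential sums of the $\lambda_n$ tend to zero. It contains Theorem 1.2 and permits parameters that oscillate by a fixed proportion forever. Its linear counterparts are the modulated ergodic theorems; see [3]. The proof combines the minimization method of [16, 23] with the construction of an almost periodic orbit.

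In Section 5 we show that Theorem 4.1 is false without comparability, even for a linear isometry. We do not decide whether comparability can be dropped for uniformly smooth spaces or for the spaces of Theorem 1.2.

## 2. Preliminaries

Banach spaces are real. Put $V(x)=\|x\|^2/2$. In a smooth space the normalized duality mapping $J$ is the gradient of $V$, so

$$V(u+v)\le V(u)+\langle v,J(u+v)\rangle.\tag{3}$$

The norm is uniformly Gâteaux differentiable if and only if $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. A space has *normal structure* if every bounded convex set $K$ with more than one point contains a point $u$ with $\sup_{v\in K}\|u-v\|<\operatorname{diam}K$.

**Lemma 2.1.** *Let $X$ be reflexive with normal structure.*

(i) (Kirk; see [8]) *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point.*

(ii) (Smith and Turett [20]) *For every probability measure $\rho$, the reflexive space $L^2(\rho;X)$ has normal structure.*

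(iii) ([16, 23]) *Suppose also that the norm is uniformly Gâteaux differentiable. If $T:C\to C$ is nonexpansive and has a fixed point, there is a sunny nonexpansive retraction $Q$ onto $Fix(T)$, and $\langle y-Qy,J(f-Qy)\rangle\le0$ for $y\in C$ and $f\in Fix(T)$.*

**Remark 2.1.** Uniformly smooth spaces satisfy all these hypotheses [8]. So does a reflexive space with a weakly sequentially continuous duality mapping $J_\varphi$. It has normal structure by [9]. Also, if $u_n,v_n$ are unit vectors with $u_n-v_n\to0$, then passing to weakly convergent subsequences gives $J_\varphi u_n-J_\varphi v_n\rightharpoonup0$. Hence its norm is uniformly Gâteaux differentiable.

Write $\lambda(I)=\sum_{k\in I}\lambda_k$. A *window* is a nonempty finite interval $I$ of positive integers with $\lambda(I)\le1$. The symbols $\lim_I$ and $\limsup_I$ refer to windows with $\min I\to\infty$. Such limits are familiar from stochastic approximation [12]. By [C1] and [C2], for each large $n$ we can choose $m=m(n)\to\infty$ with $1/2\le\lambda((m,n])\le1$.

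**Lemma 2.2.** *Let $\{a_n\}$ and $\{s_n\}$ be bounded sequences.*

(i) *If $0\le s_n\le(1-\lambda_n)s_{n-1}+\lambda_na_n$ and $\limsup_I\sum_{k\in I}\lambda_ka_k\le0$, then $s_n\to0$.*

(ii) *If the sequences are complex, $s_n=(1-\lambda_n)s_{n-1}+\lambda_na_n$ and $s_n\to0$, then $\lim_I\sum_{k\in I}\lambda_ka_k=0$.*

*Proof.* (i) With $m=m(n)$ and $P_k=\prod_{i=k+1}^n(1-\lambda_i)$, we have
$$s_n\le e^{-1/2}s_m+\sum_{k=m+1}^nP_k\lambda_ka_k.$$
Since $P_k$ increases to $P_n=1$, the last sum is a convex combination of the sums $\sum_{k=i}^n\lambda_ka_k$, $m<i\le n$. Hence $\limsup s_n\le e^{-1/2}\limsup s_n$.

(ii) Use $\sum_{k=m+1}^n\lambda_ka_k=s_n-s_m+\sum_{k=m+1}^n\lambda_ks_{k-1}$. ∎

**Lemma 2.3.** *Let $U$ be a surjective linear isometry of a Hilbert space and let $w$ be a vector. There are a vector $w'$ and integers $i_n\to\infty$ such that*
$$U^{\pm i_n}w\rightharpoonup w',\qquad U^{\pm i_n}w'\to w'.$$
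*Moreover, there are a compact metrizable abelian group $G$, an element $\theta$ with dense multiples, and a continuous map $\gamma\mapsto g_\gamma$ from $G$ onto the closure of the orbit of $w'$, such that $g_0=w'$ and $g_{\gamma+\theta}=U^{-1}g_\gamma$.*

*Proof.* Complexify, and let $w'$ be the projection of $w$ onto the closed span of the eigenvectors. By the Koopman–von Neumann theorem, $U^{\pm i}(w-w')\rightharpoonup0$ along a set of density one. The orbit of $w'$ is relatively compact, so the return times to any neighborhood of $w'$ have bounded gaps. This yields $\{i_n\}$, and $w'$ is real, being a weak limit of real vectors. Take for $G$ the closure of the powers of $U$ in the isometry group of the compact orbit closure, and put $\theta=U^{-1}$. ∎

If the $T_i$ have a common fixed point $f$, then $\|x_n-f\|\le\max\{\|x_0-f\|,\|y-f\|\}$ by induction. In that case we fix $D$ such that $\|y-T_nx_{n-1}\|\le D$ for all $n$.

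## 3. Strong Convergence in Arbitrary Banach Spaces

Let $\mathcal P$ be the set of $N$-periodic sequences $t=(t_k)_{k\in\mathbb Z}$ in $[0,1)$, and put $|t|=\max_kt_k$. For $t\ne0$, the contraction principle gives a unique $N$-periodic solution of
$$z^t_k=t_ky+(1-t_k)T_kz^t_{k-1},$$
and this solution attracts all the others. We impose the following condition on the mappings and the anchor $y$.

[Z] There is $z\in C$ such that $\max_k\|z^t_k-z\|\to0$ as $|t|\to0$.

Such a point $z$ is a common fixed point. For $N=1$, condition [Z] says that Browder's curve converges.

A nonnegative sequence $(t_k)_{k\in I}$ *has at most $K$ pieces* if $I$ can be split into at most $K$ intervals such that $t_{k+N}=t_k$ whenever $k$ and $k+N$ lie in the same interval. Our condition on the parameters is the following.

[P] For every $\varepsilon>0$ there are $K$ and $n_0$ such that each window $I\subset[n_0,\infty)$ carries a sequence with at most $K$ pieces satisfying $\sum_{k\in I}|\lambda_k-t_k|\le\varepsilon$.

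**Theorem 3.1.** *Let $N\ge1$ and let $\{\lambda_n\}\subset(0,1)$ satisfy* [C1] *and* [C2]. *The following are equivalent.*

(a) *Condition* [P] *holds.*

(b) *In every Banach space, whenever* [Z] *holds, the sequence* (1) *converges strongly to $z$ for every $x_0\in C$.*

(c) *In every Banach space, whenever* [Z] *holds, the sequence* (1) *converges strongly for every $x_0\in C$.*

*Proof.* Clearly (b) implies (c). Step 1 proves that (a) implies (b). Steps 2–5 prove that (c) fails when (a) does.

**Step 1.** Fix $\varepsilon\le1/4$ and the corresponding $K$. For large $n$, let $I=(m,n]$ with $m=m(n)$, and let $(t_k)$ be given by [P]. Truncating, we may assume $t_k\le\max_{i\in I}\lambda_i$.

On each piece, $(t_k)$ is the restriction of some $t\in\mathcal P$ with the same bound. Put $z^0_k=z$. On that piece,
$$x_k-z_k^t=(\lambda_k-t_k)(y-T_kx_{k-1})+(1-t_k)(T_kx_{k-1}-T_kz^t_{k-1}),$$
so
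$$\|x_k-z^t_k\|\le(1-t_k)\|x_{k-1}-z^t_{k-1}\|+D|\lambda_k-t_k|.$$
Let $\omega_n$ be the supremum of $\|z^t_k-z\|$ over all $k$ and all $t$ with $|t|\le\max_{i\in I}\lambda_i$. Then $\omega_n\to0$ by [Z]. Iterate the last inequality, passing through $z$ at both ends of each piece. Since $\sum_It_k\ge1/4$, we get
$$\|x_n-z\|\le e^{-1/4}\|x_m-z\|+D\varepsilon+2K\omega_n.$$
Thus $\limsup\|x_n-z\|\le D\varepsilon/(1-e^{-1/4})$. As $\varepsilon$ is arbitrary, (b) follows.

**Step 2.** Suppose that [P] fails for some $\varepsilon\in(0,1]$. We construct the mappings.

Choose successive intervals $I_1<I'_1<I_2<I'_2<\cdots$ and numbers $0<a_j\le b_j\le1$ inductively, as follows:

- $I_j$ is a window on which no sequence with at most $2j+1$ pieces is within $\varepsilon$ of $(\lambda_k)$ in $\ell^1$;
- $b_j=2\max_{k\in I_j}\lambda_k$ and $a_j=\min\{b_j,\varepsilon/(2|I_j|)\}$;
- $\lambda(I'_j)\ge j$, and $b_{j+1}<\lambda_k<a_j$ for $k\in I'_j$.

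This is possible by [C1] and [C2], on taking each interval sufficiently late.

For $t\in\mathcal P$, let $\delta(t)$ be the largest $1/j$ such that some entry of $t$ lies in $[a_j,b_j]$, and let $\delta(t)=0$ if there is no such $j$. Then $\delta(t)\to0$ as $|t|\to0$. Put $c(s,t)=\delta(s)$ for $s\ne t$, and $c(t,t)=0$.

On $C=X=\ell^\infty(\mathcal P\times\{-1,1\})$ define
$$y(t,\xi)=\xi,\qquad (T_{k+1}g)(t,\xi)=\inf_{s\in\mathcal P}\Big\{c(s,t)+\max_{\eta=\pm1}\big(g(s,\eta)-\eta s_k\big)\Big\}.$$
These mappings are nonexpansive and $N$-periodic in $k$. They fix $0$, as the choice $s=0$ shows.

Take $x_0=0$. The function $H_k=T_kx_{k-1}$ depends only on $t$, and $x_k(t,\xi)=\lambda_k\xi+(1-\lambda_k)H_k(t)$. Consequently $H_1=0$ and
$$H_{k+1}(t)=\inf_{s\in\mathcal P}\big\{c(s,t)+|\lambda_k-s_k|+(1-\lambda_k)H_k(s)\big\}.\tag{4}$$
In particular $H_k\ge0$. Also $H_k\le1$, since $\|x_k\|\le1$.

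**Step 3.** We claim that [Z] holds with $z=0$. Run the same iteration with a nonzero $s\in\mathcal P$ in place of $\{\lambda_k\}$. By (4) and induction, $H_k(s)=0$ and $0\le H_k\le\delta(s)$. This trajectory is attracted by $z^s$. Hence $\|z^s_k\|\le|s|+\delta(s)$, which proves the claim.

**Step 4.** We claim that $\liminf\|x_n\|=0$. For $k\in I'_j$, take for $s$ in (4) the constant sequence with value $\lambda_k$. Then $\delta(s)=0$, so $\|H_{k+1}\|\le(1-\lambda_k)\|H_k\|$. For $n=\max I'_j$ we obtain $\|x_{n+1}\|\le\lambda_{n+1}+e^{-j}$.

**Step 5.** We claim that $\limsup\|x_n\|\ge\varepsilon/8$. Write $I_j=[m,n]$. On this window $\lambda_k\le1/2$, so $\prod_{k\in I_j}(1-\lambda_k)\ge1/4$. Iterating (4) gives
$$H_{n+1}(t)\ge\frac14\inf_{s^m,\dots,s^n\in\mathcal P}\Big\{\sum_{k=m}^n|\lambda_k-s^k_k|+\sum_{k=m}^{n-1}c(s^k,s^{k+1})\Big\}.$$
Suppose that some choice makes the expression in braces less than $\varepsilon/2$. Divide $I_j$ into maximal runs on which $s^k$ does not change. Call a run *heavy* if $\delta(s^k)\ge1/j$ on it. Every heavy run, except possibly the last, contributes at least $1/j$ to the second sum. So there are at most $j$ heavy runs.

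Put $t_k=s^k_k$ on the heavy runs and $t_k=0$ elsewhere. This sequence has at most $2j+1$ pieces. Outside the heavy runs, either $s^k_k<a_j$ or $s^k_k>b_j\ge2\lambda_k$. In both cases $\lambda_k\le|\lambda_k-s^k_k|+a_j$. Therefore
$$\sum_{k\in I_j}|\lambda_k-t_k|\le\varepsilon/2+|I_j|a_j\le\varepsilon,$$
contrary to the choice of $I_j$.

Thus $H_{n+1}\ge\varepsilon/8$, and the claim follows. By Steps 3–5, (c) fails. ∎

**Remark 3.1.** If $|\lambda_{n+1}-\lambda_n|=O(\lambda_n^2)$, then $\log\lambda_n$ varies by $O(\eta)$ on late intervals of mass $\eta$. So [P] holds. This covers Lions' condition and $\lambda_n=(n+1)^{-\alpha}$ for $0<\alpha\le1$.

On the other hand, $\lambda_n=1/((n+2)\log(n+2))$ is decreasing and satisfies [B3] and [N3], but it violates [P]. Indeed, for a constant $t\ge0$ and a subset $I'$ of a late window $I$,
$$\sum_{k\in I'}(\lambda_k-|\lambda_k-t|)\le t\cdot\#\{k\in I:\lambda_k>t/2\}\le\frac2{\log\min I}.$$
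Hence a sequence with at most $K$ pieces has error at least $\lambda(I)-2KN/\log\min I$. In particular, the smoothness assumption in Theorem 1.1 cannot be removed.

## 4. Strong Convergence in Smooth Reflexive Spaces

We consider a comparability condition and a non-resonance condition.

[D] There is $B\ge1$ such that $\lim_I\sum_{k\in I}(\lambda_k-B\lambda_{k+iN})^+=0$ for every integer $i$.

[R] $\lim_I\sum_{k\in I}\lambda_k\zeta^k=0$ for every complex $\zeta$ with $|\zeta|=1$ and $\zeta^N\ne1$.

Each of [B3], [N3] and [P] implies
$$\lim_I\sum_{k\in I}|\lambda_{k+N}-\lambda_k|=0.\tag{5}$$
In turn, (5) implies [D] with $B=1$. It also implies [R], as one sees on multiplying the sum by $1-\zeta^N$. Condition [D] holds as well whenever $\lambda_n/\mu_n$ stays between two positive constants for some positive sequence with $\mu_{n+1}/\mu_n\to1$.

**Theorem 4.1.** *Let $N\ge1$ and let $\{\lambda_n\}\subset(0,1)$ satisfy* [C1], [C2] *and* [D]. *The following are equivalent.*

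(a) *Condition* [R] *holds.*

(b) *Let $X$ be any reflexive Banach space with normal structure and a uniformly Gâteaux differentiable norm. Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a closed convex set $C\subset X$ satisfying* (2). *Then for all $x_0,y\in C$ the sequence* (1) *converges strongly to $Qy$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $F$.*

(c) *The sequence* (1) *converges whenever $C$ is the Euclidean plane and $T_1=\cdots=T_N$ is a rotation about the origin whose $N$-th power is not the identity.*

*Proof.* Clearly (b) implies (c). Assume (c), and take $T_ix=\zeta^{-1}x$ on $\mathbb C$ with $\zeta^N\ne1$ and $y=1$. The limit of $x_n$ is a fixed point, hence is $0$. Applying Lemma 2.2(ii) to $s_n=\zeta^nx_n$ gives (a).

Now assume (a). The retraction $Q$ exists by (2) and Lemma 2.1(iii). Put $p=Qy$, so that
$$\langle y-p,J(f-p)\rangle\le0,\qquad f\in F.\tag{6}$$
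Replace $C$ by the smallest closed convex invariant set containing $x_0,y,p$, and $X$ by its closed span. Then $X$ and $X^*$ are separable.

By (3),
$$V(x_n-p)\le(1-\lambda_n)V(x_{n-1}-p)+\lambda_n\langle y-p,J(x_n-p)\rangle.$$
Suppose that $x_n\not\to p$. By Lemma 2.2(i), there are windows $I_j$ with $\min I_j\to\infty$, a residue $r\in\{0,\dots,N-1\}$ and $c>0$ such that
$$\sum_{k\in I_j,\ k\equiv r\ (\mathrm{mod}\ N)}\lambda_k\langle y-p,J(x_k-p)\rangle\ge c\qquad\text{for all }j.\tag{7}$$
We derive a contradiction in seven steps.

**Step 1.** We pass to a single mapping. Put
$$T=T_{r+N}\cdots T_{r+1},\qquad u_l=x_{r+lN},\qquad \alpha_l=\lambda_{r+lN},\qquad \beta_l=\sum_{i=0}^{N-1}\lambda_{r+lN-i},$$
and let $L_j=\{l:r+lN\in I_j\}$. Then $\alpha_l\le\beta_l\to0$, and $\sum_{L_j}\beta_l\le2$ for large $j$.

Since $\|x_k-T_kx_{k-1}\|\le D\lambda_k$, we have $\|u_l-Tu_{l-1}\|\le D\beta_l$. Hence, for $h$ in a bounded subset of $C$ and $l\le e$,
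$$V(u_e-T^{e-l}h)\le V(u_l-h)+A\sum_{i=l+1}^e\beta_i,\tag{8}$$
where $A$ depends only on the bounded set.

Let $\omega\ne1$ be unimodular. Averaging [R] over the $N$-th roots $\zeta$ of $\omega$, with the factors $\zeta^{-r}$, gives
$$\sup\Big\{\Big|\sum_{l\in L}\alpha_l\omega^l\Big|:L\text{ a subinterval of }L_j\Big\}\to0\qquad(j\to\infty).\tag{9}$$

Fix a free ultrafilter $\mathcal U$. For $\varphi\in\ell^\infty$ define
$$E(\varphi)=\lim_{j\to\mathcal U}\sum_{l\in L_j}\alpha_l\varphi_l,\qquad (U\varphi)_l=\varphi_{l+1}.$$
By [D] and [C1],
$$B^{-1}E(\varphi)\le E(U^i\varphi)\le BE(\varphi)\qquad(\varphi\ge0,\ i\ge0).$$
Let $\bar E(\varphi)$ be a Banach limit of $E(U^i\varphi)$ as $i\to\infty$. Both functionals vanish on $c_0$, so they are given by measures on $\Omega=\beta\mathbb N\setminus\mathbb N$.

The shift is a homeomorphism of $\Omega$ which preserves the measure $\mu$ of $\bar E$. Thus $U$ is a surjective isometry of $L^2(\mu)$. By the Radon–Nikodym theorem,
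$$E(\varphi)=\int w\varphi\,d\mu\quad\text{for some}\quad w\in\mathcal G:=\{g\in L^2(\mu):B^{-1}\le g\le B\}.$$

Call a bounded real sequence $\varphi$ *slow* if $\varphi_l\le\varphi_{l-1}+A'\beta_l$ for some constant $A'$. Its variation on $L_j$ is then bounded in $j$. Since $\alpha_l\to0$, we get $E(|U\varphi-\varphi|)=0$, and so $E(U^i|U\varphi-\varphi|)=0$ for every $i$. Therefore
$$E(\varphi)=\bar E(\varphi)\quad\text{for slow }\varphi.\tag{10}$$

**Step 2.** We introduce a family of minimization problems. Fix $\kappa>0$. Let $\tau_h$ be the function on $\Omega$ defined by the sequence $V(u_l-h)$. For $g\in\mathcal G$ put
$$\Psi_g(h)=\int g\tau_h\,d\mu+\kappa V(h-p),\qquad m(g)=\min_{h\in C}\Psi_g(h),$$
and let $M(g)$ be the set of minimizers. By reflexivity, $M(g)$ is nonempty, closed and convex. These sets lie in a common ball, since $m(g)\le\Psi_g(p)$.

By (8), $U\tau_{Th}\le\tau_h$ on $\Omega$. Since also $Tp=p$,
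$$\Psi_{U^{-1}g}(Th)\le\Psi_g(h),\qquad m(U^{-1}g)\le m(g).\tag{11}$$

We claim that $m$ is weakly sequentially continuous on $\mathcal G$. The sequence $J(u_l-h)$ defines a bounded weakly continuous function $j_h:\Omega\to X^*$. It is Bochner integrable because $X^*$ is separable. By uniform Gâteaux differentiability, $\Psi_g$ has the gradient
$$\nabla\Psi_g(h)=-\int gj_h\,d\mu+\kappa J(h-p).$$
Let $g_n\rightharpoonup g$ in $\mathcal G$, and take $h\in M(g)$ and $h_n\in M(g_n)$. Approximating $j_h$ by simple functions shows that $\nabla\Psi_{g_n}(h)\to\nabla\Psi_g(h)$ in norm. Moreover $\langle h_n-h,\nabla\Psi_g(h)\rangle\ge0$. By convexity,
$$\Psi_{g_n}(h)\ge m(g_n)\ge\Psi_{g_n}(h)-\|h_n-h\|\,\|\nabla\Psi_{g_n}(h)-\nabla\Psi_g(h)\|.$$
Since $\Psi_{g_n}(h)\to m(g)$, the claim follows.

**Step 3.** Let $w'\in\mathcal G$ be associated with $w$ by Lemma 2.3. We claim that $M(w')\subset M(w)$.

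For $g=w$ and for $g=(w+w')/2$, we have $U^{\pm i_n}g\rightharpoonup w'$. By (11), $m(U^{-i_n}g)\le m(g)\le m(U^{i_n}g)$. So Step 2 gives
$$m(w)=m\big((w+w')/2\big)=m(w').$$
As $\Psi_g$ is affine in $g$, any $h_0\in M((w+w')/2)$ lies in both $M(w)$ and $M(w')$.

Now let $h\in M(w')$. The triangle inequality gives
$$\tau_{(h+h_0)/2}\le\tfrac12(\tau_h+\tau_{h_0})-\tfrac14\big(\sqrt{\tau_h}-\sqrt{\tau_{h_0}}\big)^2.$$
Since $h$ and $h_0$ both minimize $\Psi_{w'}$ and $w'\ge B^{-1}$, it follows that $\tau_h=\tau_{h_0}$ almost everywhere. Hence also $V(h-p)=V(h_0-p)$. Thus $\Psi_w(h)=\Psi_w(h_0)$, as claimed.

**Step 4.** Let $G$, $\theta$ and $g_\gamma\in\mathcal G$ be as in Lemma 2.3, and let $\rho$ be the Haar probability measure on $G$. We claim that there is a continuous map $b:G\to C$ with
$$b(\gamma+\theta)=Tb(\gamma),\qquad b(\gamma)\in M(g_\gamma)\qquad(\gamma\in G).\tag{12}$$

Translation by $\theta$ is ergodic. The continuous function $m(g_\gamma)$ does not increase under this translation, so it is constant. By (11), $TM(g_\gamma)\subset M(g_{\gamma+\theta})$.

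Consider the convex, continuous and coercive functional
$$b\mapsto\int_G\Psi_{g_\gamma}(b(\gamma))\,d\rho$$
on the $C$-valued elements of $L^2(\rho;X)$. Its infimum is $m(w')$. To see this, use simple functions on fine partitions, taking a minimizer at one point of each cell. The infimum is attained by reflexivity.

The minimizers form a bounded closed convex set. It consists precisely of those $b$ with $b(\gamma)\in M(g_\gamma)$ almost everywhere. The nonexpansive mapping $b\mapsto Tb(\cdot-\theta)$ leaves this set invariant. By Lemma 2.1(i) and (ii) it has a fixed point $b$, which satisfies (12) almost everywhere.

For each $\gamma'$, the function $\gamma\mapsto\|b(\gamma+\gamma')-b(\gamma)\|$ does not increase under translation by $\theta$. By ergodicity it is almost everywhere equal to the constant
$$d(\gamma')=\|b(\cdot+\gamma')-b\|_{L^2}.$$
This constant tends to $0$ as $\gamma'\to0$. We can therefore choose $\gamma_0$ such that (12) holds on $\gamma_0+\mathbb Z\theta$ and
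$$\|b(\gamma_0+i\theta)-b(\gamma_0+i'\theta)\|=d((i-i')\theta)\qquad(i,i'\in\mathbb Z).$$
The restriction of $b$ to this dense set is uniformly continuous. Its continuous extension satisfies (12) everywhere.

**Step 5.** Put $h=b(0)$ and $\varphi_l=\int_GV(u_l-b(\gamma))\,d\rho$. We claim that $E(\tau_h)\ge E(\varphi)$.

By (8), (12) and the invariance of $\rho$, the sequence $\varphi$ is slow. Let $A_1$ bound its variation on every $L_j$.

Fix $\eta>0$. For large $j$, split $L_j$ into at most $1+4/\eta$ intervals $L$ with $\sum_L\beta_l\le\eta$. For such an interval, put $e=\max L$ and $f_e(\gamma)=V(u_e-b(\gamma))$. By (8) and (12),
$$V(u_l-h)\ge f_e((e-l)\theta)-A\eta,\qquad l\in L.$$

The signed measures
$$\sum_{l\in L}\alpha_l\big(\delta_{(e-l)\theta}-\rho\big)$$
have norm at most $2$ and annihilate constants. A nontrivial character $\chi$ of $G$ has $\chi(\theta)\ne1$. So by (9), their values at $\chi$ tend to $0$ as $j\to\infty$, uniformly in $L$. Trigonometric polynomials are dense in $C(G)$, so the same holds uniformly on compact subsets of $C(G)$. The functions $f_e$ are uniformly bounded and equicontinuous. Hence
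$$\sum_{l\in L}\alpha_lV(u_l-h)\ge(\varphi_e-A\eta)\sum_{l\in L}\alpha_l-o(1).$$

Sum over the intervals $L$. Replacing $\varphi_e$ by $\varphi_l$ costs at most $A_1\eta$ in total. We obtain $E(\tau_h)\ge E(\varphi)-(A+A_1)\eta$, which proves the claim.

**Step 6.** We claim that $M(w)$ contains a point of $F$.

By Steps 3 and 4, $h\in M(w)$. The points $T^ih$, $i\ge0$, are dense in $b(G)$, so $V(b(\gamma)-p)\le V(h-p)$ for all $\gamma$. The map $\gamma\mapsto\tau_{b(\gamma)}$ is norm continuous. Thus Step 5 and (10) give
$$m(w)=E(\tau_h)+\kappa V(h-p)\ge\bar E(\varphi)+\kappa V(h-p)\ge\int_G\Psi_1(b(\gamma))\,d\rho\ge m(1).$$
By (11), $M(1)$ is invariant under $T$. By Lemma 2.1(i) and (2), it contains a point $f_\kappa\in Fix(T)=F$. The sequence $V(u_l-f_\kappa)$ is slow by (8). Therefore
$$\Psi_w(f_\kappa)=\Psi_1(f_\kappa)=m(1)\le m(w),$$
and so $f_\kappa\in M(w)$.

**Step 7.** Differentiate $\Psi_w$ at $f_\kappa$ in the direction $y-f_\kappa$, and use (6):
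$$\begin{aligned}E\big(\langle y-f_\kappa,J(u_l-f_\kappa)\rangle\big)&\le\kappa\langle y-f_\kappa,J(f_\kappa-p)\rangle\\&=\kappa\langle y-p,J(f_\kappa-p)\rangle-\kappa\|f_\kappa-p\|^2\le0.\end{aligned}$$
Since $\kappa V(f_\kappa-p)\le E(\tau_p)$, we have $f_\kappa\to p$ as $\kappa\to\infty$. The norm-to-weak\* uniform continuity of $J$ now yields
$$E\big(\langle y-p,J(u_l-p)\rangle\big)\le0.$$
This contradicts (7), and (b) is proved. ∎

**Remark 4.1.** Let $\lambda_n=(2+\cos(\pi\sqrt2\,n^2))/(4n)$. Condition [D] holds. By Weyl's equidistribution theorem and summation by parts, [R] holds for every $N$. Weyl's theorem also shows that the mean square of
$$\cos(\pi\sqrt2(n+N)^2)-\cos(\pi\sqrt2\,n^2)$$
is $1$. So (5) fails, and with it [B3], [N3] and [P]. These parameters therefore work in every space of Theorem 4.1, but not in the setting of Theorem 3.1.

**Remark 4.2.** Normal structure was used only to obtain the fixed point property in $X$ and in $L^2(\rho;X)$. The preprint [15] establishes that property for all reflexive spaces, which would make this hypothesis unnecessary. We do not rely on it.

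## 5. The Role of the Comparability Condition

**Theorem 5.1.** *There are parameters satisfying* [C1], [C2] *and* [R] *for every $N$, a reflexive space $X$ with normal structure and a uniformly Gâteaux differentiable norm, and a linear isometry $U$ of $X$, with the following property. For every $N$, the family $T_1=\cdots=T_N=U$ satisfies* (2)*, but* (1) *diverges for some $x_0,y$.*

The use of a thin set of integers goes back to Rudin [18], and its random choice to Bourgain [4].

An operator is *super weakly compact* if its ultrapowers are weakly compact. Relatively super weakly compact sets are defined in the same way. We need the following facts.

- Such operators form a norm closed ideal which is stable under adjoints [2, 11].
- If $A$ is such an operator, its domain has an equivalent norm $q$ such that
$$\Delta_q(u,v):=2q(u)^2+2q(v)^2-q(u+v)^2$$
is bounded away from $0$ when $u,v$ range over a bounded set and $\|A(u-v)\|\ge\varepsilon>0$ [2]. We call such a norm *$A$-convex*.
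- The closed absolutely convex hull of a relatively super weakly compact set is super weakly compact [24].

*Proof.* **Step 1.** We choose the parameters. Take independent integers $s_j$, uniformly distributed in $[j^{10},(j+1)^{10})$.

The probability that $s_j=s_a+s_b-s_c$ for some $a,b,c<j$ is at most $j^{-6}$, and $\sum_{j\ge2}j^{-6}<1$. So with positive probability all nonzero differences of $S=\{s_j\}$ are distinct.

Apply Hoeffding's inequality at the $(n+1)^{11}$-th roots of unity, and use the Borel–Cantelli lemma. Almost surely,
$$\sup_{|\zeta|=1}\Big|\sum_{j\le n}(\zeta^{s_j}-\mathbb E\zeta^{s_j})\Big|=O(n^{2/3}).$$
Also $\mathbb E\zeta^{s_j}\to0$ for $\zeta\ne1$. We can thus fix $S$ with distinct differences such that $n^{-1}\sum_{j\le n}\zeta^{s_j}\to0$ for every unimodular $\zeta\ne1$.

Put $\lambda_{s_j}=1/(j+1)$, and $\lambda_k=2^{-k-1}$ for $k\notin S$. Then [C1] and [C2] hold. The indices $j$ with $s_j$ in a given window have bounded ratios, so summation by parts gives [R].

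**Step 2.** We construct a reflexive space. Let $(Uf)(t)=f(t-1)$ on $\ell^\infty(\mathbb Z)$, and let $y=1_S$.

Distinct translates of $S$ share at most one point. An ultrapower of $\{U^ky:k\in\mathbb Z\}$ is therefore a family of indicator functions, in some $\ell^\infty(\Gamma)$, with the same property. Along distinct functions and distinct points, any iterated limit of their values is $0$. By Grothendieck's double limit criterion, this family is relatively weakly compact. Hence the closed absolutely convex hull $W$ of the orbit of $y$ is super weakly compact.

Let $\|\cdot\|_m$ be the gauge of $2^mW+2^{-m}B_{\ell^\infty}$. By [6], the functions with $\sum_{m\ge1}\|f\|_m^2<\infty$ form a reflexive space. Let $X$ be the closed span of $W$ in that space. Then $U$ is a surjective isometry of $X$.

Consider the inclusion $A_1:X\to\ell^\infty$, and the operator $A_2:\ell^1(\mathbb Z)\to X$ given by $A_2e_k=U^ky$. Both are super weakly compact:

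- $A_1$ maps the open unit ball into $2^mW+2^{-m}B_{\ell^\infty}$ for every $m$, so Grothendieck's compactness lemma applies in each ultrapower.
- $A_2$, viewed as a map into the $\ell^2$-sum of the spaces $(\ell^\infty,\|\cdot\|_m)$, is the norm limit of its finite truncations, because $\|f\|_m\le2^{-m}$ on $W$.

**Step 3.** We renorm $X$. Choose an $A_1$-convex norm $q$ on $X$ and an $A_2^*$-convex norm $q'$ on $X^*$. The seminorms $\|A_1\cdot\|$ and $\|A_2^*\cdot\|$ are invariant under $U$ and $U^*$, respectively. Replace $q^2$ and $q'^2$ by Banach limits along orbits. This makes both norms invariant and preserves their convexity properties.

Let $q_*$ be the dual norm of $q$, and let $q_j$ be the norm on $X$ whose dual norm is $(q_*^2+q'^2/j)^{1/2}$. Since $A_2$ has dense range, this dual norm is weak\* uniformly rotund. So $q_j$ is uniformly Gâteaux differentiable [7, Chapter II]. The same is then true of the equivalent invariant norm
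$$\|u\|^2=\sum_{j\ge1}2^{-j}q_j(u)^2.$$

Suppose that $u_n,v_n$ are bounded and $\Delta_{\|\cdot\|}(u_n,v_n)\to0$. Then $\Delta_{q_j}(u_n,v_n)\to0$ for each $j$. Since $q_j\to q$ uniformly on bounded sets, $\Delta_q(u_n,v_n)\to0$, and hence $A_1(u_n-v_n)\to0$. As $A_1$ is injective, the new norm is uniformly convex in every direction. It therefore has normal structure [8].

**Step 4.** We verify the assertion. For $f\in X$ and $\varepsilon>0$, the set $\{t:|f(t)|>\varepsilon\}$ has density zero. So $Fix(U^N)=\{0\}$, and (2) holds.

Take $x_0=0$ and put $w_{n,k}=\lambda_k\prod_{i=k+1}^n(1-\lambda_i)$. Then
$$x_n=\sum_{k=1}^nw_{n,k}U^{n-k}y,\qquad x_n(n)=\sum_{k\in S,\ k\le n}w_{n,k}.$$
By [C2], $\sum_kw_{n,k}\to1$. Since $\sum_{k\notin S}\lambda_k<\infty$, dominated convergence gives $\sum_{k\notin S}w_{n,k}\to0$. Thus $x_n(n)\to1$, and $x_n\not\to0$ in $X$. Any limit of (1) would be a fixed point of $U$, so the sequence diverges. ∎

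## References

1. H. H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, *J. Math. Anal. Appl.*, **202** (1996), 150-159.
2. B. Beauzamy, Opérateurs uniformément convexifiants, *Studia Math.*, **57** (1976), 103-139.
3. D. Berend, M. Lin, J. Rosenblatt and A. Tempelman, Modulated and subsequential ergodic theorems in Hilbert and Banach spaces, *Ergodic Theory Dynam. Systems*, **22** (2002), 1653-1665.
4. J. Bourgain, On the maximal ergodic theorem for certain subsets of the integers, *Israel J. Math.*, **61** (1988), 39-72.
5. L. C. Ceng, P. Cubiotti and J. C. Yao, Approximation of common fixed points of families of nonexpansive mappings, *Taiwanese J. Math.*, **12** (2008), 487-500.
6. W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, Factoring weakly compact operators, *J. Funct. Anal.*, **17** (1974), 311-327.
7. R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.
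8. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.
9. J.-P. Gossez and E. Lami Dozo, Some geometric properties related to the fixed point theory for nonexpansive mappings, *Pacific J. Math.*, **40** (1972), 565-573.
10. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
11. S. Heinrich, Finite representability and super-ideals of operators, *Dissertationes Math.*, **172** (1980).
12. H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.
13. P.-L. Lions, Approximation de points fixes de contractions, *C. R. Acad. Sci. Paris Sér. A-B*, **284** (1977), 1357-1359.
14. J. G. O'Hara, P. Pillay and H. K. Xu, Iterative approaches to finding nearest common fixed points of nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.*, **54** (2003), 1417-1426.
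15. OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, 2026, github.com/openai/math.
16. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287-292.
17. S. Reich, Some problems and results in fixed point theory, *Contemp. Math.*, **21** (1983), 179-187.
18. W. Rudin, Weak almost periodic functions and Fourier-Stieltjes transforms, *Duke Math. J.*, **26** (1959), 215-220.
19. N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641-3645.
20. M. A. Smith and B. Turett, Normal structure in Bochner $L^p$-spaces, *Pacific J. Math.*, **142** (1990), 347-356.
21. T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.*, **135** (2007), 99-106.
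22. T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.*, **92** (2009), 602-613.
23. W. Takahashi and Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, *J. Math. Anal. Appl.*, **104** (1984), 546-553.
24. K. Tu, Convexification of super weakly compact sets and measure of super weak noncompactness, *Proc. Amer. Math. Soc.*, **149** (2021), 2531-2538.
25. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486-491.
26. B. Ziliotto, A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games, *Math. Oper. Res.*, **41** (2016), 1522-1534.
27. B. Ziliotto, Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games, *Games Econom. Behav.*, **108** (2018), 486-503.
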